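# Phase Locking of Playback Clocks under Index Scheduling of Wireless Video

Claude

*Autonomous unpublished manuscript*

**Abstract.** The question studied here is whether video clients keep their playback clocks spread out when an index policy schedules them. We use the buffer model of Singh and Kumar, with $N$ identical clients, one resolution, $M$ channels that fail with probability $q$, and packets that play for $T\ge2$ slots. The access point is overloaded ($N\ge TM$), and a stall has a positive cost, small enough that streaming is worthwhile. An index policy has been asserted to be asymptotically optimal for this model.

Suppose that buffers hold a whole number of packets and that $q$ is below a fixed, large negative power of the buffer size. It is shown that Whittle's index policy, with ties broken in favor of shorter buffers, then locks all clocks to one phase. In steady state, with probability $1-e^{-\Omega(M)}$, all playing clients finish their packets in the same slot modulo $T$. As $M\to\infty$, the stall rate is at least $1/(Tq^{T-1})$ times that of an optimal policy, with equality for two-packet buffers. For $T=2$ and two-packet buffers every $q$ is treated: Whittle's policy is asymptotically optimal if $q\ge1/2$, and no strict ranking of buffer levels is if $q<1/2$.

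**Index Terms:** Video Streaming, Quality of Experience, Whittle Index, Restless Bandits, Synchronization.

## I. Introduction

In the streaming model of Singh and Kumar [1], a client plays each packet for exactly $T$ slots. Its Quality of Experience (QoE) depends on the time spent in outage and on the number of stalls, i.e., outage periods. Each playing client therefore carries a clock, namely the slot modulo $T$ in which its packets run out. The clock is set when the client leaves an outage, and it cannot change before the next stall.

When the access point (AP) has only $M<N$ channels, it matters how these clocks are distributed. If they are spread out, a client can be served as soon as it has room for a packet. If they coincide, some clients must wait until their packet is about to run out. We ask which of the two arrangements an index policy produces.

The following feedback turns out to decide the matter when buffers hold whole packets.

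1. The AP restarts stalled clients in slots where it has spare channels.
2. A client restarted in such a slot makes all its later requests just after that slot, modulo $T$.
3. These requests are mostly served before the slot comes round again. The slot thus remains the one with spare channels, and receives the next restarts too.

We consider identical clients, one resolution, $N\ge TM$, and stall costs for which streaming is worthwhile. We obtain the following results.

- The optimal cost, up to $o(M)$, and the Whittle indices are found in closed form (Theorems 1 and 2).
- For every $T\ge2$, every whole-packet buffer and sufficiently small failure probability $q$, Whittle's policy with shortest-buffer tie-breaking synchronizes all playing clients. It stalls at least $1/(Tq^{T-1})$ times as often as an optimal policy (Theorem 3). With two-packet buffers, the stall probability per packet rises from $q^T$ to $q/T$.
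- For $T=2$ and two-packet buffers, the loss appears exactly when $q<1/2$ (Theorem 4).

Theorem 4 shows that the asymptotic optimality asserted in the abstract of [1] does not hold in general, whichever strict ranking of buffer levels is used.

Section II discusses earlier work and Section III gives the model. Section IV finds the optimal cost and the indices. Section V proves phase locking, Section VI establishes the sharp threshold, and Section VII concludes.

## II. Previous Works

The model is that of [1], [2]. Reference [2] establishes indexability and appeals to the general theory for asymptotic optimality; the body of [1] gives no proof of the latter. In that theory, Whittle's policy [3] is asymptotically optimal if the fluid dynamics have a globally attracting fixed point. This is due to Weber and Weiss [4], who also gave a counterexample without that hypothesis.

Gast, Gaujal and Yan [5] found attracting cycles numerically in randomly generated discrete-time bandits. Other examples on which Whittle's policy fails are constructed in [6], [7]. Hong, Xie, Chen and Wang [8] gave asymptotically optimal policies that need no attractor hypothesis, and the policy in our Theorem 1 is a version of their ID policy. These works do not determine what happens in the streaming model. Nor does a stable cycle suffice to do so, because a finite system eventually leaves every attractor.

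Synchronization through a shared resource is known for routing messages [9], and its harm to segmented live video is studied in [10]. Rybko, Shlosman and Vladimirov [11] constructed a mean-field queueing network that retains a coherent initial state. Here coherence is shown to arise from every initial state, and its cost is computed. Comparing the probabilities of entering and leaving a trap is the method of Freidlin and Wentzell [12], and counting the failures this requires is in the spirit of Young [13].

## III. System Description

Each of $N$ clients has a buffer level $\ell\in\{0,\dots,B\}$, measured in slots of play time. Put $K:=B-T+1$, and assume
$$T\ge2,\qquad K\ge2,\qquad N\ge TM .$$
A client is *eligible* if $\ell\le K$, *full* if $\ell>K$, and *live* if $\ell\ge1$.

In each slot the AP schedules at most $M$ eligible clients. Each attempt succeeds independently with probability $p\in(0,1)$, and $q:=1-p$. The level becomes $(\ell-1)^++T$ after a delivery, and $(\ell-1)^+$ otherwise. The transition $1\to0$ is a *stall*, and $0\to T$ is a *restart*.

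A slot at level $0$ costs $1$, and a stall costs $\lambda$. The single resolution has zero cost. Let $J(\pi)$ be the long-run average total cost of a policy $\pi$, and $\sigma(\pi)$ its mean number of stalls per slot. A policy is *asymptotically optimal* if its cost exceeds the minimum by $o(M)$ as $M\to\infty$, with $p,T,B,\lambda$ fixed.

The buffer is a *whole-packet buffer* if $K=bT$ for an integer $b\ge1$. A client can then accept a packet exactly when it holds at most $b$ packets, counting the one being played. The case $b=1$ is the *two-packet buffer*.

**Definition 1.** An *index policy* fixes a strict ranking $\succ$ of the levels $0,\dots,K$ and schedules the $M$ best-ranked eligible clients. Clients at the same level are ordered by their labels. The policy is *monotone* if $1\succ2\succ\dots\succ K$, with level $0$ placed anywhere. We write $\pi_W$ for the ranking $1\succ\dots\succ K\succ0$.

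**Definition 2.** The *phase* of a live client with level $\ell$ at the start of slot $t$ is $t+\ell-1 \pmod T$.

The phase is constant while the client is live. A client of phase $\theta$ can stall only in a slot $t\equiv\theta$, and a client restarted in slot $t$ has phase $t$.

Under a stationary policy, $B$ slots without a delivery empty all buffers, so the steady state is unique. Unless stated otherwise we work with the stationary process. Let $F(t)$ be the number of full clients. Each of them received a packet in the preceding $T-1$ slots, so
$$F(t)\le \#\{\text{deliveries in slots } t-T+1,\dots,t-1\}\le (T-1)M. \tag{1}$$
At least $M$ clients are thus eligible, and an index policy always uses all channels.

## IV. The Optimal Cost and the Whittle Indices

### A. An identity for the cost

Set $\Delta_\ell:=0$ for $\ell>K$, and define by downward recursion
$$\Delta_\ell=p\Big(1+\sum_{j=0}^{T-1}\Delta_{\ell+j}\Big)\quad(1\le\ell\le K),\qquad \varepsilon:=p/\Delta_1 .$$
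We have $\Delta_K=p/q$, and $q(\Delta_\ell-\Delta_{\ell+1})=p(\Delta_{\ell+1}-\Delta_{\ell+T})$ for $\ell<K$. Therefore
$$\Delta_1>\dots>\Delta_K>0,\qquad \Delta_{K-j+1}=pq^{-j}\quad(1\le j\le\min(T,K)). \tag{2}$$
In particular $\varepsilon\le q$, and $\varepsilon=q^T$ for two-packet buffers. Throughout the paper we assume
$$0<\lambda<T/\varepsilon,$$
and put $J^\star:=N-p(T-\varepsilon\lambda)M$. For larger $\lambda$, the proof of the next lemma shows that never transmitting is optimal.

**Lemma 1.** *Under a stationary policy, let $\iota$ be the mean number of idle channels, and $y_\ell$ the mean number of unscheduled clients at level $\ell$. Then*
$$\sigma=\varepsilon\Big(p(M-\iota)+\sum_{\ell=1}^K\Delta_\ell y_\ell\Big),\tag{3}$$
$$J=J^\star+p(T-\varepsilon\lambda)\iota+\varepsilon\lambda\sum_{\ell=1}^K\Delta_\ell y_\ell .\tag{4}$$
*Moreover $J(\pi)\ge J^\star$ for every policy $\pi$.*

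*Proof.* Let $h(\ell):=\Delta_1+\dots+\Delta_\ell$. For one client, consider the number of packets delivered in a slot plus the change in $h$. Its conditional mean is

- $0$ for a scheduled live client, and for an unscheduled client at level $0$;
- $-\Delta_\ell$ for an unscheduled client at level $\ell\ge1$;
- $p(1+h(T))=p/\varepsilon$ for a scheduled client at level $0$.

The delivery rate is $\mu=p(M-\iota)$, and restarts occur at the same rate as stalls. Hence $\mu=\sigma/\varepsilon-\sum\Delta_\ell y_\ell$, which is (3). The mean number of live clients is $T\mu$, so $J=N-T\mu+\lambda\sigma$, which gives (4). For any policy the same identities hold over a finite horizon, up to boundary terms that are bounded in the horizon. ∎

**Theorem 1.** *The minimum cost is $J^\star+o(M)$. A stationary policy is asymptotically optimal if and only if $\iota$ and $y_1,\dots,y_K$ are $o(M)$, and then $\sigma=\varepsilon pM+o(M)$.*

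*Proof.* By Lemma 1 it suffices to find one policy for which these quantities are $o(M)$.

A lone client that is scheduled whenever it is eligible follows an aperiodic chain with one recurrent class. Let $a$ be its stationary probability of being eligible. By the computation in Lemma 1, it is live with probability $Tpa$ and at level $0$ with probability $\varepsilon a$. Thus $1/a=pT+\varepsilon\le T$.

Serve only the first $\lfloor M/a\rfloor\le N$ clients, scheduling the eligible ones in the order of their labels. Call $x\le 1/a$ *safe* if, with probability tending to $1$, every eligible client among the first $\lfloor xM\rfloor$ is scheduled in a given slot. The value $x=1$ is safe.

If $x$ is safe, then over any fixed number of slots these clients coincide, with probability tending to $1$, with independent lone clients. Taking that number large shows that $axM+o(M)$ of them are eligible, in probability. So every $x'\le1/a$ with $x'<x+1-ax$ is safe. By iteration every $x<1/a$ is safe, and the claim follows. ∎

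### B. Index policies

Charge a single client a price $\omega$ per attempt. The Whittle index of a level is the price below which scheduling is strictly better in the average-cost optimality equation, and above which idling is.

**Theorem 2.** *The Whittle index is $pT$ at each of the levels $1,\dots,K$, and $p(T-\varepsilon\lambda)$ at level $0$.*

*Proof.* Let $\rho$ and $V$ be the gain and the relative value function. For $\ell\ge1$ put $r_\ell:=\lambda\mathbf 1(\ell=1)+V(\ell-1)-V(\ell)-\rho$. For $1\le\ell\le K$, a delivery at level $\ell$ saves $D_\ell:=T\rho+\sum_{j=0}^{T-1}r_{\ell+j}$. At level $0$ it saves $D_1-\lambda$. The optimality equations are $r_\ell=0$ for $\ell>K$, and
$$r_\ell=(pD_\ell-\omega)^+\quad(1\le \ell\le K),\qquad \rho=1-(pD_1-p\lambda-\omega)^+ .$$
With $z:=pT\rho-\omega$, downward induction gives $r_\ell=z^+\Delta_\ell/p$, and $pD_\ell-\omega$ has the sign of $z$. The last equation becomes
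$$z+pT(z^+/\varepsilon-p\lambda)^+=pT-\omega .$$
Its left side is strictly increasing in $z$, and equals $z$ for $z\le p\varepsilon\lambda$. So $z$ has the sign of $pT-\omega$, while $z-p\varepsilon\lambda$ has the sign of $p(T-\varepsilon\lambda)-\omega$. These signs determine the optimal action at levels $1,\dots,K$ and at level $0$, respectively. ∎

Thus $\pi_W$ is Whittle's policy with ties broken in favor of shorter buffers.

**Remark 1.** The look-ahead rule of [1] also gives a monotone ranking. Its base policy delivers with probability $p'=pM/N$, and the corresponding equations are $r_\ell=p'D_\ell$. Hence $D_\ell$ is a positive multiple of $\Delta_\ell$ computed with $p'$ in place of $p$. By (2) it is strictly decreasing on $1,\dots,K$.

**Lemma 2.** *An index policy that does not rank level $0$ last has $\liminf_{M\to\infty}(J-J^\star)/M>0$.*

*Proof.* Suppose that $0\succ k$, and that all $y_\ell$ with $\ell\ge1$ are $o(M)$ along a subsequence. By (1), with probability tending to $1$ there are $N-F-M\ge q(T-1)M-o(M)$ unscheduled eligible clients. Only $o(M)$ of them are live. So some client at level $0$ is unscheduled, and then no client at level $k$ is scheduled. It follows that the mean number $n_k$ of clients at level $k$ is $o(M)$.

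On the other hand, $n_T\ge\sigma\ge\varepsilon pM$. Also $n_{\ell}\ge qn_{\ell+1}$ for $1\le\ell<T$, and $n_\ell\ge p(n_{\ell-T+1}-y_{\ell-T+1})$ for $T<\ell\le K$. Hence $n_k=\Omega(M)$, a contradiction. ∎

## V. Phase Locking

In this section $K=bT$ and the policy is $\pi_W$.

### A. Slots in which restarts can occur

At the start of slot $t$, let $L(t)$ clients be live, of which $E(t)$ are eligible and $Z_i(t)$ have phase $i$. In slot $t$, let there be $w(t)$ restarts, $d(t)$ stalls, and $f(t)$ failed attempts to live clients. The slot is *open* if $E(t)<M$. Restarts are attempted only in open slots.

Put $u(t):=TM-L(t)$. By (1), the number of restart attempts is $(M-E(t))^+\le u(t)^+$. Starting from empty buffers we therefore always have
$$u(t)\ge0,\qquad (M-E(t))^+\le u(t),\qquad u(t+1)=u(t)+d(t)-w(t).\tag{5}$$

The *lead* of phase $\theta$ is
$$g_\theta(t):=\min_{1\le j\le T-1}\ \sum_{i=1}^{j}\big(M-Z_{\theta-i}(t)\big).$$
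Call a slot *wrong* for $\theta$ if it is not congruent to $\theta$. The lead can decrease only through a restart in a wrong slot. The $T$ numbers $M-Z_i(t)$ have the nonnegative sum $u(t)$, so the cycle lemma gives a $\theta$ with $g_\theta(t)\ge0$.

Lemmas 3–6 below hold on every sample path.

**Lemma 3.** $d(t)\le f(t-T+1)+\dots+f(t)$.

*Proof.* If at most $M$ clients are at level $1$, all are scheduled and $d(t)\le f(t)$.

Otherwise, more than $M$ clients were at level $j+1$ in slot $t-j$, for each $0\le j\le T-1$. This is because a level in $[1,T-1]$ is entered only from the level above. So only clients at levels $1,\dots,j+1$ were scheduled in slot $t-j$.

A client that receives a packet in slot $t-j$ has level at least $i+2$ at time $t-i$, for $-1\le i<j$. It is thus not scheduled again in these $T$ slots, and it is live at time $t+1$. Therefore $L(t+1)\ge TM-\sum_{j=0}^{T-1}f(t-j)$. Since $w(t)=0$ and $L(t)\le TM$, the claim follows. ∎

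A live client at level $\ell$ has room for $b+1-\lceil\ell/T\rceil$ packets. Let $Q(t)\ge E(t)$ be the total room of the live clients. The room of a live client falls by one at each delivery, and grows by one in each slot congruent to its phase. A restarted client has room $b$. Hence
$$Q(t+1)\le Q(t)-\min(E(t),M)+Z_t(t)+f(t)+b\,w(t).\tag{6}$$

**Lemma 4.** *If slot $t$ is open, then $Q(t)-E(t)\le K^2\sum_{s=t-K}^{t-1}(f+w+d)(s)$.*

*Proof.* Only clients with level in $[1,K-T]$ at time $t$ contribute to $Q-E$, and each contributes less than $b$. At most $\sum(f+w)$ of them had a restart, or a failed attempt while live, in $[t-K,t-1]$.

Consider one of the others. It was live throughout this interval. It was not scheduled in all $K$ slots, since its level would then exceed $K$. Let $s$ be the last slot in which it was unscheduled. Its levels satisfy
$$\ell(s)+(T-1)(t-s)=\ell(t)+T\le K .$$
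So it was eligible in slot $s$, and $M$ live clients with levels at most $\ell(s)$ were scheduled instead. By the displayed inequality, each of these is live and eligible at time $t$ unless it has stalled in between.

Since $E(t)<M$, at most $\sum d$ of the clients under consideration share the same $s$. There are $K$ possible values of $s$, and $b\le K$. ∎

Let $\varphi_\theta(s)$ be the number of failed attempts in slot $s$, not counting restart attempts in slots that are wrong for $\theta$. Put
$$A_\theta(t):=\sum_{s=t-K}^{t+T}(\varphi_\theta+w+d)(s).$$

**Lemma 5.** *If slot $t$ is open and wrong for $\theta$, then $g_\theta(t)\le 2K^2A_\theta(t)$.*

*Proof.* Let $t^*$ be the first slot after $t$ that is congruent to $\theta$. Let $t'=t^*-j$ be the last open slot in $[t,t^*)$, so that $1\le j\le T-1$. For $s\in[t,t^*)$ we have $Z_s(s)=Z_s(t)$. Summing (6) over $[t',t^*)$ and applying Lemma 4 at $t'$ gives
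$$Q(t^*)\le\sum_{i=1}^jZ_{\theta-i}(t)-(j-1)M+(K^2+b)A_\theta(t)\le M-g_\theta(t)+(K^2+b)A_\theta(t).$$
So slot $t^*$ has at least $g_\theta(t)-(K^2+b)A_\theta(t)$ restart attempts. Each is counted by $w(t^*)$ or by $\varphi_\theta(t^*)$, so there are at most $A_\theta(t)$ of them. Finally, $K^2+b+1\le2K^2$. ∎

**Lemma 6.** *Let $H\ge2K$ be an integer. Suppose that $\varphi_\theta\le M/H^2$ on $[t-2H,t-1]$, and that at most $2M$ attempts of any kind fail in this interval.*

*(i) $u(s)\le3K^2M/H$ for $t-K\le s\le t$.*

*(ii) If also $\varphi_\theta\le M/H^2$ on $[t,t+T]$, and slot $t$ is open and wrong for $\theta$, then $g_\theta(t)\le10K^4M/H$.*

*Proof.* By Lemma 3, $d\le TM/H^2$ on $[t-K-H,t-1]$. The sum of all buffer levels lies in $[0,BTM]$. In slot $s$ it changes by $u(s)$ minus $T$ times the number of failed attempts. Thus $u$ sums to at most $(B+2)TM$ over the $H$ slots before any $s\in[t-K,t]$.

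By (5), $u(s)$ exceeds each of these $H$ values by at most $TM/H$. So $u(s)\le(B+3)TM/H\le 3K^2M/H$, which is (i).

In (ii) the bound on $d$ extends to $t+T$. By (5), the restarts in $[t-K,t+T]$ number at most $u(t-K)$ plus the stalls in that interval. Hence
$$A_\theta(t)\le 3K^2M/H+(2K+1)^2M/H^2\le5K^2M/H,$$
and Lemma 5 applies. ∎

### B. Creating a lead

By Lemma 6, a large lead persists as long as failures remain few. We now show that creating a lead takes far fewer extra failures than destroying one. Fix
$$H_0:=21K^4,\qquad \eta:=H_0^{-2},\qquad \delta:=\eta/(1000K^9),\qquad H:=11K^4/\delta .$$
Then $H$ is an integer and $H<K^{44}$. If $q\le K^{-90}$, we therefore have $q<H^{-2}$ and $q\le(\eta/e)^2$.

**Lemma 7.** *Let $q\le K^{-90}$. There is an $H_1$, independent of $M$ and $N$, with the following property for large $M$. Given any past, with probability at least $\frac12q^{\eta M/8}$ some phase has lead at least $M/2$ at some time in the next $H_1$ slots.*

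*Proof.* Number the slots from $-2H$ to $H_2+T$, where $H_2\ge3H+T$ is a constant chosen below. At time $0$ choose $\theta$ with $g_\theta(0)\ge0$. Put $m:=\lceil\delta M\rceil$, and mark $\min(m,Z_i(0))$ clients of each phase $i\ne\theta$. Define a modified law $\tilde P$ by forcing the following attempts in $[0,H_2)$ to fail:

- every attempt to a marked client, until that client stalls;
- every restart attempt in a slot that is wrong for $\theta$.

Let $\mathcal G$ be the event that at most $M/H^2$ unforced attempts fail in each slot. Since $q<H^{-2}$, we have $\tilde P(\mathcal G)\to1$. We first bound the number of forced failures on $\mathcal G$.

The marked clients stall by time $B$, after at most $K^2m$ attempts in total. No client enters a phase other than $\theta$ in $[0,H_2)$. Each sum in the definition of $g_\theta$ either gains at least $m$, or involves only phases that are emptied. Hence
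$$g_\theta(t)\ge m\qquad(B\le t\le H_2).\tag{7}$$

Lemma 6(i) gives $u(0)\le m$. The sum of $\varphi_\theta$ over $[-T,3H+T]$ is at most $K^2m+5M/H\le2K^2m$. On $[0,3H+T]$, Lemma 3 and (5) then give
$$\sum d\le2K^3m,\qquad \max u\le3K^3m,\qquad \sum w\le3K^3m .$$
Each slot enters at most $3K$ of the sums $A_\theta(t)$, so $\sum_{t=B}^{3H}A_\theta(t)\le18K^4m$.

By (7) and Lemma 5, at most $36K^6$ wrong slots in $[B,3H]$ are open. So at most $37K^6$ wrong slots in $[0,3H]$ are open. By (5), each has at most $3K^3m$ restart attempts. The number of forced failures up to slot $3H$ is therefore at most $112K^9m$, which is at most $\eta M/8$ for large $M$.

There are no later forced failures. Indeed, suppose that $t\in(3H,H_2)$ is the first open wrong slot in this range. The hypotheses of Lemma 6 hold at $t$. So $g_\theta(t)\le10K^4M/H<m$, contradicting (7).

In any $B$ consecutive slots, a given client receives nothing with conditional probability at least $q^B$, and then reaches level $0$. Choose $H_2$ so that each client live at time $0$ stalls before $H_2$ with probability at least $1-1/(8T)$. By Markov's inequality, with $\tilde P$-probability at least $3/4$, at most $M/2$ live clients have a phase other than $\theta$ at time $H_2$. In that case $g_\theta(H_2)\ge M/2$.

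A path with $k$ forced failures has true probability $q^k$ times its $\tilde P$-probability. This proves the lemma, with $H_1=2H+H_2+T+1$. ∎

### C. The steady state

**Theorem 3.** *Let $K=bT$, $N\ge TM$ and $q\le K^{-90}$, and let the policy be $\pi_W$.*

*(i) There is a $\gamma>0$ such that, for large $M$, the following holds in steady state with probability at least $1-e^{-\gamma M}$. There is a single $\theta$ such that every live client has phase $\theta$ at all times $0\le t\le e^{\gamma M}$.*

*(ii) The stall rate satisfies*
$$\liminf_{M\to\infty}\frac{\sigma(\pi_W)}{\varepsilon pM}\ge\frac1{Tq^{T-1}} .$$
*For $b=1$ the ratio converges to this bound, i.e., $\sigma(\pi_W)/M\to pq/T$.*

*Proof.* (i) Let $R:=\lceil q^{-\eta M/4}\rceil$. We exclude three events.

- Some slot in $[-3R,2R]$ has more than $\eta M$ failures. For one slot this has probability at most $(eq/\eta)^{\eta M}\le q^{\eta M/2}$. The total is $O(q^{\eta M/4})$.
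- No phase has lead at least $M/2$ at any time in $[-2R,-R]$. By Lemma 7, applied to consecutive blocks, this has probability at most $\exp(-\frac12\lfloor R/H_1\rfloor q^{\eta M/8})$.
- Some client that is live at time $-R$ does not reach level $0$ by time $0$. This has probability at most $TM(1-q^B)^{\lfloor R/B\rfloor}$.

All three probabilities are exponentially small in $M$. Outside these events, some $\theta$ has $g_\theta\ge M/2$ at a time in $[-2R,-R]$. Apply Lemma 6(ii) with $H_0$ in place of $H$, noting that $10K^4/H_0<1/2$. By induction on time, no wrong slot is open and the lead does not decrease, from then until time $R$.

So all restarts in this period have phase $\theta$. Every client that is live at a time in $[0,R]$ has restarted since time $-R$, and (i) follows.

(ii) Call the slots $s+1,\dots,s+T$ a *frame* if all live clients have phase $s$ throughout. By (i), all but a fraction $o(1)$ of slots lie in frames. We may also assume that each slot of the frame has $pM+o(M)$ deliveries. The number $L$ of live clients is constant within a frame. It is at most $TM$, and its long-run mean is $pTM$.

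At the start of a frame all live levels are multiples of $T$, hence at most $K$. In slot $s+j$, a live client with no delivery so far in the frame has level at most $K-j+1$. At least $L-(j-1)pM-M-o(M)$ such clients are unscheduled. By (2), each has weight $\Delta_\ell\ge pq^{-j}$. Averaging over frames,
$$\sum_\ell\Delta_\ell y_\ell\ \ge\ \frac{pM}{T}\sum_{j=1}^{T-1}\big((T-j+1)p-1\big)q^{-j}-o(M).$$
The $j$-th term equals $(T-j)q^{-j}-(T-j+1)q^{-(j-1)}$, so the sum telescopes to $q^{1-T}-T$. Substituting in (3), with $\iota=0$, gives the bound.

For $b=1$, the clients that are live at the start of a frame are exactly those that received a packet in the preceding $T$ slots. They number $pTM+o(M)$. Of these, $pM+o(M)$ are still waiting in the last slot of the frame. All of them are then scheduled, and $pqM+o(M)$ stall. ∎

Theorem 3, Lemma 2 and Theorem 1 give the following.

**Corollary 1.** *If $K=bT$, $N\ge TM$ and $q\le K^{-90}$, no monotone index policy is asymptotically optimal. This covers $\pi_W$, shortest buffer first, and the look-ahead ranking of Remark 1.*

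**Remark 2.** For $b=1$, the locked state is metastable for every $T$, every $p>1/2$, and every rule that uses all channels and serves live clients first. Let $0<\gamma<p-1/2$, and suppose that at least $(pT-\gamma)M$ clients are live, all at level $T$. Except with exponentially small probability, more than $M$ of them are still waiting in each of the next $T-1$ slots. No wrong slot is then open, and after $T$ slots the same situation recurs. The global attractor hypothesis therefore fails throughout this range.

## VI. A Sharp Threshold for the Smallest Buffer

Now let $T=2$ and $B=3$, so that $K=2$, $b=1$ and $\varepsilon=q^2$. Whittle's policy is one of the rankings $1\succ2\succ0$ and $2\succ1\succ0$. Put $\kappa=1$ for the first and $\kappa=0$ for the second.

Let $X(t)\in[0,2]^3$ list the numbers of clients at levels $1,2,3$, divided by $M$. Its conditional mean after one slot is $\Phi(X(t))$, where
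$$\Phi(x)=\big(x_2-pv,\ x_3+p(1-v),\ pv\big),\qquad v=\min\{x_2,(1-\kappa x_1)^+\}.$$
Here $vM$ is the number of scheduled clients at level $2$. By Hoeffding's inequality, a deviation of any fixed size from $\Phi(X(t))$ has probability exponentially small in $M$. Since $\Phi$ is continuous, every weak limit of the stationary laws is $\Phi$-invariant.

Along a trajectory of $\Phi$,
$$x_2(t+1)=p\big(1+v(t-1)-v(t)\big),\qquad x_1(t+1)=x_2(t)-pv(t).$$
Call $t$ *light* if $x_1(t)+x_2(t)\le1$, and *heavy* otherwise. At a light time all live eligible clients are scheduled. The fixed point $x^*=(pq,p,p^2)$ has $x_1^*+x_2^*=1-q^2<1$.

**Lemma 8.** *Every trajectory eventually satisfies*
$$v(t+1)=\min\big\{p(1+v(t-1)-v(t)),\ 1-\kappa q\,v(t)\big\}.\tag{8}$$
*A trajectory that starts close enough to $x^*$ satisfies (8) for all $t\ge1$.*

*Proof.* For $\kappa=0$ this is immediate, so let $\kappa=1$. If $t+1$ is heavy, then $1-v(t+1)\le x_1(t+1)$, which gives $x_2(t+2)\le(1-q^2)x_2(t)$. If all large times were heavy, $x_2$ and $x_1$ would tend to $0$. Hence there are arbitrarily large light times.

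Suppose that $t\ge3$ is light and $t+1$ is heavy. Write $a:=x_2(t)\le1$ and $z:=1-v(t-1)$. Then $v(t+1)=1-qa$. Also $z\ge\min(1,x_1(t-1))\ge qv(t-2)$, so that $qa=pq(v(t-2)+z)\le z$. Therefore
$$x_1(t+2)+x_2(t+2)=p\big(2+v(t-1)-2v(t+1)\big)=p(1-z+2qa)\le p(1+q)<1 .$$
So after a light time $t\ge3$ there are never two consecutive heavy times. For a start close to $x^*$, the times $0,\dots,3$ are light as well.

If $t$ is light, then $x_1(t+1)=qv(t)$ and (8) holds. If $t+1$ is light, then $v(t+1)=x_2(t+1)\le1-x_1(t+1)\le1-qv(t)$, and (8) holds again. ∎

**Lemma 9.** *If $p\le1/2$, every trajectory converges to an orbit of period at most two on which all times are light. If $p>1/2$, every trajectory converges to $x^*$ or to the cycle*
$$\mathcal C:=\{(0,2p,0),\ (p,0,p)\},$$
*and $\mathcal C$ is asymptotically stable.*

*Proof.* The first step is a standard argument for difference equations [14]. The right side of (8) is nondecreasing in $v(t-1)$ and nonincreasing in $v(t)$. So once two consecutive differences $v(t)-v(t-2)$ have weakly opposite signs, the signs alternate forever. Otherwise they all have the same sign. In both cases the even and odd subsequences are eventually monotone. Let $v_1\ge v_2$ be their limits.

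Since $p(1+v_2-v_1)\le p\le1-\kappa qv_1$, equation (8) gives $qv_2=p(1-v_1)$. There are two cases for $v_1$.

- *$v_1=p(1+v_1-v_2)$.* Then $(p-q)(v_1-v_2)=0$. Both times are light, since $v_1+qv_2=1-q(1-v_1)\le1$, and symmetrically. If $p\ne1/2$, the limit is $x^*$.
- *$v_1=1-\kappa qv_2<p(1+v_1-v_2)$.* Then $qv_2=p\kappa qv_2$. So $v_2=0$, $v_1=1$ and $p>1/2$, and the limit is $\mathcal C$.

For $p>1/2$, near $(p,0,p)$ we have
$$\Phi^2(x)=\big(x_3-p(1-\kappa q)x_2,\ \ p(1+\kappa q)x_2,\ \ p-p\kappa qx_2\big).$$
The linear part has eigenvalues $0$, $0$ and $p(1+\kappa q)<1$, which proves stability. ∎

**Theorem 4.** *Let $T=2$, $B=3$ and $N\ge2M$. Under either Whittle ranking,*
$$\lim_{M\to\infty}\sigma/M=pq\max(q,1/2).$$
*For $p\le1/2$ both rankings are asymptotically optimal. For $p>1/2$ their steady states concentrate on $\mathcal C$, where all live clients have the same phase, and no index policy is asymptotically optimal.*

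*Proof.* Let $p\le1/2$. By Lemma 9 and dominated convergence, $(x_1+x_2-1)^+$ has mean zero under every invariant law. So $y_1+y_2=o(M)$, and Theorem 1 applies.

Let $p>1/2$. By Lemma 9, invariant laws are carried by $\{x^*\}\cup\mathcal C$. We show that limits of stationary laws give no mass to $x^*$.

By stability, $\mathcal C$ has a bounded neighborhood $U$, open in $\mathbb R_+^3$, with $\Phi(\bar U)\subset U$ and $x^*\notin\bar U$. The chain leaves $U$ in one step with probability at most $e^{-cM}$, for some $c>0$ and all large $M$. Fix a small $\gamma>0$ with $10\gamma\log(1/q)<c$.

Suppose that $\|X(0)-x^*\|_\infty\le\gamma$. Slot $0$ has about $q^2M$ restart attempts. Condition on the failure of $\lceil10\gamma M\rceil$ specified ones. With probability tending to $1$, $X(1)$ is then within $o(1)$ of $\Phi(X(0))-(0,10p\gamma,0)$. Write $\xi:=v-p$. The trajectory from this last point, started at time $1$, has $\xi(1)\le-3\gamma$ and $\xi(2)=p(\xi(0)-\xi(1))\ge\gamma$.

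So, with probability tending to $1$, $X(1)$ lies in the compact set $S$ of points within $20\gamma$ of $x^*$ whose first two values of $\xi$ are at most $-\gamma/2$ and at least $\gamma/2$, respectively.

Trajectories from $S$ obey (8), which preserves strict alternation of the sign of $\xi$. If such a trajectory converged to $x^*$, it would eventually satisfy $|\xi(t+1)|=p(|\xi(t-1)|+|\xi(t)|)$. This is incompatible with $\xi\to0$, because $2p>1$. So every trajectory from $S$ converges to $\mathcal C$. By compactness, $\Phi^{k-1}(S)\subset U$ for some $k$.

In steady state, the flows into and out of $U$ over $k$ slots are equal. For large $M$ this gives
$$\tfrac12q^{\lceil10\gamma M\rceil}\,P\big(\|X(0)-x^*\|_\infty\le\gamma\big)\le P\big(X(0)\notin U,\ X(k)\in U\big)\le ke^{-cM}.$$
The probability on the left therefore tends to $0$.

The limit law is thus uniform on $\mathcal C$. On this cycle $pqM$ clients stall every two slots, so $\sigma/M\to pq/2>pq^2$. By Theorem 1 neither Whittle ranking is asymptotically optimal, and Lemma 2 excludes the other four rankings. ∎

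**Remark 3.** Take $N=2M$ and $p>1/2$. Up to $o(M)$, the optimal cost is $(2q+\lambda pq^2)M$, and that of Whittle's policy is $(2q+\lambda pq/2)M$. With $\lambda=q^{-2}$ their ratio is unbounded as $q\to0$. For $q=0.1$ and $\lambda=100$ they are $1.1M$ and $4.7M$, while switching the AP off costs $2M$.

## VII. Concluding Remarks

An AP that gives its spare channels to stalled clients also chooses their playback phases. With whole-packet buffers and sufficiently reliable channels, $\pi_W$ ends up choosing the same phase for all of them. The channels stay fully used and the outage time is unaffected, so the loss shows only in the number of stalls. The policy of Theorem 1 avoids it by admitting a fixed set of viewers and leaving any spare channels idle.

Theorem 3 concerns the limit of reliable channels, and its exponent $90$ has not been optimized. Theorem 4 and Remark 2 show that locking is also present at ordinary reliabilities. The exact threshold for general $T$ and $b$ remains open. So do other tie-breaking rules when $K>2$, buffers that do not hold a whole number of packets, and heterogeneous clients.
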